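# TAIL TRIMMING FOR CVaR DECISION REGRET: A SIMPLER PROOF OF THE TRCE GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Tail-Risk Cross-Entropy* (*TRCE*) trains a generative model to produce decisions with small *Conditional Value-at-Risk* (*CVaR*). Its main theorem bounds decision regret by the square root of a sum of three learning errors. The existing proof passes through the Rockafellar–Uryasev variational formula, a stability estimate in total variation, and Pinsker's inequality. We give a short proof that uses none of the three. The idea is *tail trimming*: once the worst $\alpha$-fraction of one distribution is cut down to fit under a second distribution, it cannot cost more than the worst $\alpha$-fraction of the second. Cauchy–Schwarz and a second-order Taylor bound control the mass that was cut away. The same argument lowers the regret constant from order $1/\alpha$ to order $1/\sqrt{\alpha}$, and a three-point example shows that the new constant is optimal for every $\alpha\le 1/2$.

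## 1 INTRODUCTION

*Decision-focused learning* (*DFL*) judges a predictor by the decisions it leads to (Donti et al., 2017; Elmachtoub & Grigas, 2022). In its robust generative form, a model of the conditional outcome distribution is used to minimize CVaR, the average cost over the worst $\alpha$-fraction of outcomes (Rockafellar & Uryasev, 2002; Wang et al., 2026). Anonymous (2026) introduced TRCE to train such a model from one outcome per input. The main result of that paper, its Theorem 4.1, converts approximation, generalization, and threshold-estimation errors into a bound on CVaR regret.

The only earlier proof of this theorem known to us is the original one. It begins with the usual comparison for an empirical minimizer, which bounds the Kullback–Leibler (KL) divergence between the learned and true distributions. The substance lies in passing from KL divergence to regret. For this, the original proof writes both CVaRs as Rockafellar–Uryasev (RU) infima, restricts the range of their thresholds, and bounds the difference of the objectives in total variation. It then compares the infima and invokes Pinsker's inequality. Related stability bounds in total variation appear in Brogat-Motte et al. (2024) and Mulumudi et al. (2026), while Bongole et al. (2026) combine the RU formula with Hellinger distance to bound CVaR from below.

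We compare the tails themselves. Trimming a tail to the overlap of the two distributions bounds regret by a single weighted integral of their difference. Cauchy–Schwarz and a scalar inequality then finish the argument. These are the two steps that a textbook proof of Pinsker's inequality already takes (Tsybakov, 2009, Lemma 2.5), and our scalar inequality is easier than the one needed there. Here they yield the regret bound directly.

The ingredients have earlier sources. Maximality of the tail is the elementary observation behind the dual representation of CVaR (Acerbi & Tasche, 2002; Embrechts & Wang, 2015; Herdegen & Munari, 2023). The quadratic lower bound on KL divergence comes from work on transportation inequalities (Marton, 1996; Samson, 2000), and Talebi & Maillard (2018) also bound a change of measure by splitting according to which density is larger. Wang et al. (2023) established the $1/\sqrt\alpha$ scale for CVaR bandits, and our sharpness example is a variant of their Bernoulli construction. The empirical-minimizer comparison is the same as in Anonymous (2026).

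This paper contributes *(i)* a proof of the TRCE regret theorem directly from the definition of CVaR, with no added assumption, and *(ii)* the best constant in that theorem, which for $\alpha\le1/2$ is the one the short proof produces.

## 2 ROBUST DECISIONS AND THE TRCE LEARNER

**Tails and CVaR.** Fix $\alpha\in(0,1]$ and $B>0$. We identify distributions on the outcome space $\mathcal Y$ with their densities relative to a common measure, which is omitted from integrals. This loses no generality, since only two distributions are compared at a time and their sum dominates both. We write $\wedge$ for minimum, $\vee$ for maximum, and $a_+:=a\vee0$.

Let $p$ be a density and $g:\mathcal Y\to[0,B]$ a measurable cost. The quantile $\eta:=\min\{t\ge0:\mathbb P_p(g>t)\le\alpha\}$ satisfies $\mathbb P_p(g>\eta)\le\alpha\le\mathbb P_p(g\ge\eta)$. The *tail weight* of $g$ under $p$ is the function $u$ equal to $1$ on $\{g>\eta\}$, to $0$ on $\{g<\eta\}$, and to a constant in $[0,1]$ on $\{g=\eta\}$, chosen so that $\int up=\alpha$. Then

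$$\mathrm{CVaR}_p(g):=\frac1\alpha\int g\,u\,p. \tag{1}$$

This is the standard CVaR, and it is the quantity used in the proofs of Anonymous (2026). It equals $\mathbb E_p[g\mid g\ge\eta]$ when $g$ has no atom at $\eta$. Section 5 returns to the case of atoms.

**Decisions.** Let $p(\cdot\mid x)$ be the law of the outcome $Y$ given the input $X=x$. Let $\{p_\theta(\cdot\mid x)\}_{\theta\in\Theta}$ be a model class, and let $f(y,z)>0$ be the cost of a decision $z\in\mathcal Z$. Denote by $\mathcal C^*(z;x)$ and $\mathcal C_\theta(z;x)$ the CVaR of $f(\cdot,z)$ under $p(\cdot\mid x)$ and $p_\theta(\cdot\mid x)$, respectively. The optimal decision $z^*(x)$ minimizes $\mathcal C^*(\cdot\,;x)$ over $\mathcal Z$.

**The Learner.** We recall the construction of Anonymous (2026). For a finite nonempty candidate set $\mathcal S\subset\mathcal Z$ and a threshold function $\eta(x,z)$, the TRCE loss is

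$$\ell(\theta,\eta;x,y):=-\frac1{|\mathcal S|}\sum_{z\in\mathcal S}\Big(\eta(x,z)+\frac{(f(y,z)-\eta(x,z))_+}{\alpha}\Big)\log\frac{\mathcal C_\theta(z;x)}{\sum_{z'\in\mathcal S}\mathcal C_\theta(z';x)}.$$

Let $\eta^*(x,z)$ be the true conditional $(1-\alpha)$-quantile of $f(Y,z)$, and let $\widehat\eta$ be its estimate. Write $\widehat L(\theta;\eta)$ for the training average of $\ell$, and set $L(\theta):=\mathbb E\,\ell(\theta,\eta^*;X,Y)$. Let $L^*$ be the least value of this population risk over all conditional distributions, so that $L(\theta)\ge L^*$. For $\beta>0$, put

$$\mathcal K(\theta):=\mathbb E_X D_{\rm KL}\big(p_\theta(\cdot\mid X)\,\|\,p(\cdot\mid X)\big),\qquad \widehat{\mathcal J}(\theta):=\widehat L(\theta;\widehat\eta)+\beta\mathcal K(\theta).$$

The learner takes $\widehat\theta\in\arg\min_{\Theta}\widehat{\mathcal J}$ and outputs $\widehat z(x)\in\arg\min_{z\in\mathcal Z}\mathcal C_{\widehat\theta}(z;x)$. As in the original statement, the minimizers are understood to exist and the decision rules to be measurable.

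## 3 TAIL TRIMMING FOR CVaR DECISIONS

We first treat a single input, with true density $p$ and model density $q$.

**The Costliest Part of a Distribution.** We need just one property of CVaR: no part of a distribution with mass at most $\alpha$ costs more than the tail.

**Lemma 3.1** (Maximality of the Tail)**.** *Let $g:\mathcal Y\to[0,B]$ be measurable. If $0\le m\le p$ and $\int m\le\alpha$, then $\int gm\le\alpha\,\mathrm{CVaR}_p(g)$.*

**Trimming to the Overlap.** If $up$ is a tail of $p$, then $u\,(p\wedge q)$ lies under $q$ and has mass at most $\alpha$, so Lemma 3.1 applies to it under $q$. The mass removed is $\int u\,(p-q)_+$. Trimming once in each direction gives the following bound.

**Proposition 3.2** (Regret at One Input)**.** *Let $g,h:\mathcal Y\to[0,B]$ be measurable, with $\mathrm{CVaR}_q(g)\le\mathrm{CVaR}_q(h)$. Then*

$$\mathrm{CVaR}_p(g)-\mathrm{CVaR}_p(h)\le 2B\sqrt{D_{\rm KL}(q\,\|\,p)/\alpha}.$$

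The proof charges the model only for errors inside two tails, whose combined mass is $2\alpha$. Total variation charges for errors everywhere, which explains the extra factor of order $1/\sqrt\alpha$ in the earlier bound.

## 4 THE REGRET GUARANTEE FOR TRCE

**From Learning Errors to Decisions.** Let $\overline{\mathcal J}(\theta):=L(\theta)-L^*+\beta\mathcal K(\theta)$. The approximation, generalization, and threshold-estimation errors are

$$\varepsilon_a:=\inf_{\theta\in\Theta}\overline{\mathcal J}(\theta),\qquad \varepsilon_g:=\sup_{\theta\in\Theta}\big|\widehat L(\theta;\eta^*)-L(\theta)\big|,\qquad \varepsilon_\phi:=\sup_{\theta\in\Theta}\big|\widehat L(\theta;\widehat\eta)-\widehat L(\theta;\eta^*)\big|.$$

**Theorem 4.1** (TRCE Decision Regret)**.** *If $0<f\le B$ on $\mathcal Y\times\mathcal Z$, then*

$$\mathbb E_X\big[\mathcal C^*(\widehat z(X);X)-\mathcal C^*(z^*(X);X)\big]\le c_1\,(\varepsilon_a+2\varepsilon_g+2\varepsilon_\phi)^{1/2},\qquad c_1=\frac{2B}{\sqrt{\alpha\beta}}.$$

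This is Theorem 4.1 of Anonymous (2026), with an explicit value for the constant left unspecified in that statement. It holds for every training sample, every $\alpha\in(0,1]$, and arbitrary outcome distributions. It does not require $z^*(x)\in\mathcal S$. The same proof applies if both decisions are optimized over $\mathcal S$, the version treated in the original appendix.

## 5 SHARPNESS

We address two further questions: (i) how small $c_1$ can be, and (ii) whether the treatment of atoms in Eq. (1) matters. Neither answer is needed to prove Theorem 4.1.

**The Best Constant.** The original proof yields $c_1=\sqrt2B/(\alpha\sqrt\beta)$. Ours is smaller for $\alpha<1/2$, by a factor of $\sqrt5$ at the level $\alpha=0.1$ used in the original experiments. For $\alpha>1/2$ ours is larger by a factor of at most $\sqrt2$, and a one-line change recovers the original value. The smaller of the two is always optimal.

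**Proposition 5.1** (Optimal Constant)**.** *For fixed $B,\alpha,\beta$, the least $c_1$ for which the inequality of Theorem 4.1 holds in every instance of Section 2 is*

$$\frac{2B}{\alpha}\sqrt{\frac{\alpha\wedge\frac12}{\beta}}.$$

**Atoms at the Quantile.** Anonymous (2026) introduces CVaR as $\mathbb E[g\mid g\ge\eta]$ but works with its RU value in the proofs. The two can differ at an atom. Appendix A.3 checks that Eq. (1) always equals the RU value. It also shows that the theorem would be false if the whole atom were included in the tail.

## 6 CONCLUSION

The TRCE regret theorem follows from trimming two tails to the overlap of the true and learned distributions. This removes threshold optimization, total variation, and Pinsker's inequality from the proof. Because it keeps track of the mass of the tails, it also gives the optimal constant throughout the range $\alpha\le1/2$.

## APPENDIX

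Sections A.1 and A.2 contain the entire proof of the main theorem. Section A.3 verifies the claims of Section 5.

## A PROOFS

### A.1 Proofs for Section 3

*Proof of Lemma 3.1.* Let $u$ be the tail weight of $g$ under $p$, with quantile $\eta\ge0$. We have $up=p\ge m$ where $g>\eta$, and $up=0\le m$ where $g<\eta$. Hence $\int g\,(up-m)\ge\eta\int(up-m)\ge0$. □

*Proof of Proposition 3.2.* Let $u$ be the tail weight of $g$ under $p$, and let $v$ be that of $h$ under $q$. Apply Lemma 3.1 to $u\,(p\wedge q)$ under $q$ and to $v\,(p\wedge q)$ under $p$:

$$\begin{aligned}
\alpha\,\mathrm{CVaR}_q(g)&\ge\int gu\,(p\wedge q)\ge\alpha\,\mathrm{CVaR}_p(g)-B\int u\,(p-q)_+,\\
\alpha\,\mathrm{CVaR}_p(h)&\ge\int hv\,(p\wedge q)\ge\alpha\,\mathrm{CVaR}_q(h)-B\int v\,(q-p)_+.
\end{aligned}$$

Let $w$ equal $u$ on $\{p>q\}$ and $v$ elsewhere, so that $\int w^2(p\vee q)\le\int(up+vq)=2\alpha$. Add the two lines, use $\mathrm{CVaR}_q(g)\le\mathrm{CVaR}_q(h)$, and apply Cauchy–Schwarz on $\{p\vee q>0\}$:

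$$\alpha\big[\mathrm{CVaR}_p(g)-\mathrm{CVaR}_p(h)\big]\le B\int w\,|p-q|\le B\left(2\alpha\int\frac{(p-q)^2}{p\vee q}\right)^{1/2}. \tag{A.1}$$

For numbers $p,q>0$, the function $t\mapsto t\log(t/p)-t+p$ and its derivative vanish at $t=p$. Its second derivative $1/t$ is at least $1/(p\vee q)$ between $p$ and $q$. Taylor's theorem therefore gives

$$\frac{(p-q)^2}{2(p\vee q)}\le q\log\frac qp-q+p.$$

This also holds if $q=0<p$, where the right side is $p$, and if $p=0<q$, where it is $+\infty$. Thus the last integral in Eq. (A.1) is at most $2D_{\rm KL}(q\|p)$. Divide by $\alpha$. □

### A.2 Decision Regret of the TRCE Learner

*Proof of Theorem 4.1.* We may assume that $\Delta:=\varepsilon_g+\varepsilon_\phi$ is finite. By the triangle inequality, $|\widehat L(\theta;\widehat\eta)-L(\theta)|\le\Delta$ on $\Theta$. Since $L\ge L^*$ and $\widehat\theta$ minimizes $\widehat{\mathcal J}$, every $\theta\in\Theta$ satisfies

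$$\beta\mathcal K(\widehat\theta)\le\widehat{\mathcal J}(\widehat\theta)-L^*+\Delta\le\widehat{\mathcal J}(\theta)-L^*+\Delta\le\overline{\mathcal J}(\theta)+2\Delta.$$

Hence $\mathcal K(\widehat\theta)\le(\varepsilon_a+2\Delta)/\beta$.

For each $x$, apply Proposition 3.2 with $p=p(\cdot\mid x)$, $q=p_{\widehat\theta}(\cdot\mid x)$, $g=f(\cdot,\widehat z(x))$, and $h=f(\cdot,z^*(x))$. Its hypothesis holds by the choice of $\widehat z(x)$. Averaging over $X$ and using concavity of the square root,

$$\mathbb E_X\big[\mathcal C^*(\widehat z(X);X)-\mathcal C^*(z^*(X);X)\big]\le2B\sqrt{\mathcal K(\widehat\theta)/\alpha}\le\frac{2B}{\sqrt{\alpha\beta}}\,(\varepsilon_a+2\Delta)^{1/2}.\qquad\square$$

### A.3 Sharpness and Atoms

Both examples below have one input, one model $q$, decision space $\mathcal Z=\{1,2\}$, and $|\mathcal S|=1$. The TRCE loss then vanishes identically, so $\varepsilon_g=\varepsilon_\phi=0$ and $\varepsilon_a=\beta D_{\rm KL}(q\|p)$.

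*Proof of Proposition 5.1.* For $\alpha\le1/2$, the upper bound is Theorem 4.1. For $\alpha>1/2$, bound the middle term of Eq. (A.1) using $w\le1$ and Pinsker's inequality, $\int|p-q|\le\sqrt{2D_{\rm KL}(q\|p)}$ (Tsybakov, 2009, Lemma 2.5). Section A.2 then gives $c_1=\sqrt2B/(\alpha\sqrt\beta)$.

For the lower bound, let $s:=\alpha\wedge\frac12$ and $0<t<s/2$. On $\mathcal Y=\{1,2,3\}$, take

$$p=(s,\ s-2t,\ 1-2s+2t),\qquad q=(s-t,\ s-t,\ 1-2s+2t).$$

Let $f(y,z)=B$ if $y=z$, and $f(y,z)=tB$ otherwise. A cost equal to $B$ with probability $\rho\le\alpha$ and to $tB$ otherwise has CVaR $tB+(1-t)B\rho/\alpha$. The two decisions therefore tie under $q$, and the choice $\widehat z=1$ has regret $2t(1-t)B/\alpha$ under $p$. Moreover,

$$D_{\rm KL}(q\|p)=(s-t)\log\Big(1+\frac{t^2}{s(s-2t)}\Big)\sim\frac{t^2}{s}\qquad(t\to0).$$

The ratio of regret to $\sqrt{\varepsilon_a}$ thus tends to $(2B/\alpha)\sqrt{s/\beta}$. □

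**Agreement with the RU value.** Let $u$ be the tail weight of $g$ under $p$. For every real $t$ we have $(g-t)_+\ge(g-t)u$, with equality everywhere when $t=\eta$. Integrating against $p$ shows that Eq. (1) equals $\min_t\{t+\alpha^{-1}\mathbb E_p(g-t)_+\}$.

**Why atoms must be split.** Suppose instead that risk were measured by $\mathbb E[g\mid g\ge\eta]$ even at atoms. Take $\alpha=1/2$ and $\mathcal Y=\{1,2\}$, with $q=(\frac12,\frac12)$ and $p=(\frac12-t,\frac12+t)$ for $0<t<\frac12$. Let decision 1 have costs $(1,4)$ and decision 2 have constant cost $3$. Under $q$, decision 1 has quantile $1$ and risk $5/2$, so it is chosen. Under $p$, it has quantile $4$ and risk $4$. The regret is then $1$ for every $t$, while $\varepsilon_a\to0$ as $t\to0$, so no finite $c_1$ would suffice.
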